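\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, latexsym}
\usepackage{amsthm}

\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\sg}{\operatorname{sg}}
\renewcommand{\d}{\textnormal{d}}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Copulas: universality of Fr\'echet classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We prove that every non-empty metrizable compact convex set is affinely homeomorphic to the Fr\'echet class of three bivariate copulas, that is, to the set of all trivariate copulas having them as marginals. The three copulas can be chosen with $C^\infty$ densities, which vanish on part of the unit square. Alternatively, allowing singular components, they can be chosen as mixtures in which the independence copula has any prescribed weight below $2/3$; this constant is sharp. As a consequence, the best-possible pointwise bounds for a Fr\'echet class are discontinuous functions of the marginals, even under $C^\infty$ convergence of the densities.
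\end{abstract}

\section{Introduction}\label{S:intro}

A multivariate model is often specified through some of its lower-dimensional marginals, and one then needs to know which joint distributions remain possible. These distributions form a compact convex set, the \textit{Fr\'echet class} of the marginals. When the marginals overlap without forming cycles, the class can be built by conditioning (see (Vorob'ev, 1962) and (Kellerer, 1964)). The first case in which this method fails is that of three bivariate copulas $C_{12}$, $C_{13}$ and $C_{23}$.

The study of this case goes back to Dall'Aglio (1959); see also (Schweizer and Sklar, 1983), (R\"uschendorf, 1991) and section 3 of (Joe, 1997). Durante et al.\ (2007) set out to construct the class $\F(C_{12},C_{13},C_{23})$. They parametrized the class $\F(C_{12},C_{23})$ of two marginals by families of conditional copulas, wrote the class of three marginals as an intersection of three such classes, and deduced pointwise bounds for it. More recently, Gladkov et al.\ (2022) obtained existence and duality theorems for the associated transport problem, together with examples in which the class is a single point. These results do not say what the class can look like.

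For finite tables the answer is known. De Loera and Onn (2006) proved that every rational polytope is affinely isomorphic to a polytope of three-way tables with given line sums. Their theorem does not carry over to copulas by the usual device of spreading each entry over a small cube: a non-empty Fr\'echet class of checkerboard copulas is always infinite-dimensional, because mass can be rearranged inside a cube. In fact, we know of no earlier example of three copulas whose Fr\'echet class is a segment.

In this paper we determine all the possible shapes. We show that:
\begin{itemize}
\item[(i)] every non-empty metrizable compact convex set is, up to affine homeomorphism, the Fr\'echet class of three copulas with $C^\infty$ densities on the closed unit square (Theorem \ref{T:smooth});
\item[(ii)] the same holds for copulas of the form $\delta\Pi_2+(1-\delta)D$, with $D$ allowed to be singular, for every $\delta<2/3$ and for no $\delta>2/3$ (Theorem \ref{T:threshold}).
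\end{itemize}
Thus Fr\'echet classes of three marginals have no affine structure in common beyond compactness and convexity. By contrast, a class of two marginals is always a point or infinite-dimensional (Corollary \ref{C:graph}). It also follows that no bound depending continuously on the marginal densities, such as those of Joe (1997) and Durante et al.\ (2007), can be best-possible in general (Corollary \ref{C:bounds}). The densities in (i) vanish on part of the square, and we do not obtain (i) and (ii) simultaneously.

The combinatorial part of the proof, which encodes linear equations by the triangles of a graph, follows the idea of De Loera and Onn, with a different encoding. The new problem is to remove the infinitely many degrees of freedom of continuous variables. When the densities are continuous, their supports cannot do this, since they always leave room for an open box. We confine the mass to surfaces by extending a device from Remark 2.10 of (Gladkov et al., 2022): the mean of $(x+y+z)^2$ depends only on the bivariate marginals. We then bend these surfaces so that the remaining freedom must be invariant under certain area-preserving maps, and choose the maps so that only one real parameter per coordinate survives.

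Section \ref{S:first} fixes the notation and writes a compact convex set as a linear system. Section \ref{S:constr} contains a singular and a smooth realization of this system. We prove (ii) in Section \ref{S:Comp}, and (i) with its consequences in Section \ref{S:fre}.

\section{Preliminaries}\label{S:first}

We identify an $n$--copula with the corresponding probability measure on $[0,1]^n$, and write $\C_n$ for the set of $n$--copulas. On $\C_n$, uniform convergence and weak convergence coincide. As usual, $\Pi_n$, $M_n$ and $W_2$ denote the independence, comonotone and countermonotone copulas (see (Nelsen, 2006)). We write $\lambda$ for Lebesgue measure on $[0,1]$ or on $\T=\R/\mathbb Z$, and $f_\#\mu$ for the image of $\mu$ under $f$.

\begin{defn}
The \textit{Fr\'echet class} $\F(C_{12},C_{13},C_{23})$ is the set of all $\widetilde C\in\C_3$ whose bivariate marginals are $C_{12}$, $C_{13}$ and $C_{23}$. The three copulas are \textit{compatible} if this set is not empty. More generally, if $\mu$ is a finite measure on a product of three spaces, $\M(\mu)$ is the set of all non-negative measures having the same three bivariate marginals as $\mu$.
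\end{defn}

By a \textit{compact convex set} we always mean a metrizable compact convex subset of a Hausdorff locally convex space. Every Fr\'echet class is such a set. We write $K\cong K'$ if there is an affine homeomorphism from $K$ onto $K'$; by compactness, a continuous affine bijection suffices.

Fix once and for all a sequence of linear forms on $\R^{\N}$,
\[
\ell_n(t)=\sum_{j=1}^n a_{nj}t_j,\qquad a_{nj}\in\mathbb Z,\quad |a_{nj}|\le n,
\]
in which every form with finitely many non-zero integer coefficients occurs infinitely often. A real sequence $b=(b_n)$ is called \textit{admissible} if $0\le b_n\le n^2$ for all $n$. In this case we put
\[
K(b)=\{t\in[-1,1]^{\N}\mid \ell_n(t)\le b_n \text{ for all } n\}.
\]

\begin{lem}\label{L:Kb}
For every non-empty compact convex set $K$ there is an admissible $b$ such that $K\cong K(b)$.
\end{lem}
\begin{proof}
Since $K$ is compact and metrizable, countably many continuous affine functions separate its points. Normalize them so that they are bounded by $1$ and vanish at a chosen point. We may therefore assume that $0\in K\subseteq[-1,1]^{\N}$. Put $b_n=\max_K\ell_n$. Then $b$ is admissible and $K\subseteq K(b)$. A point outside $K$ is strictly separated from $K$ by a form involving finitely many coordinates. After a small perturbation and a rescaling, this form has integer coefficients, so the point is not in $K(b)$.
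\end{proof}

We now rewrite $K(b)$ as a system with coefficients $\pm1$. Its \textit{variables of level $n$} are $s_n$ and $s_{j,n,c}$, where $1\le j\le n$ and $0\le c\le n$. Its \textit{equations of level $n$} are, with $1\le j\le n$,
\begin{align}
&s_{j,n,0}-s_{j,n,c}=0\qquad(1\le c\le n),\tag{E1}\\
&s_{j,n,0}-s_{j,n+1,0}-s_{j,n+1,1}=0,\tag{E2}\\
&s_n-\sum_{i=1}^n\operatorname{sign}(a_{ni})\sum_{c=1}^{|a_{ni}|}s_{i,n,c}=0,\tag{E3}\\
&s_{j,n,0}-s_{j,n,1}=0.\tag{E4}
\end{align}
The equations (E4) repeat some of the equations (E1), but they are counted separately. We write a generic variable as $s_v$ and a generic equation $q$ as $\sum_v\sigma_{qv}s_v=0$. An \textit{occurrence} is a pair $(q,v)$ with $\sigma_{qv}\ne0$, in which case $\sigma_{qv}=\pm1$. The occurrence of $s_{j,n,1}$ in (E4) is called \textit{marked}. At level $n$ there are $O(n^2)$ variables, equations and occurrences.

In any real vector space, the solutions of (E1)--(E3) are exactly
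\begin{equation}\label{E:sol}
s_{j,n,c}=2^{-n}t_j,\qquad s_n=2^{-n}\ell_n(t),
\end{equation}
where $t_1,t_2,\dots$ are arbitrary. Put $\beta_v^-=\beta_v^+=2^{-n}$ for the variable $s_{j,n,c}$, and $\beta_v^-=n^22^{-n}$, $\beta_v^+=b_n2^{-n}$ for the variable $s_n$. For a real solution \eqref{E:sol} we then have
\begin{equation}\label{E:bounds}
-\beta_v^-\le s_v\le\beta_v^+\ \text{ for all } v\quad\Longleftrightarrow\quad t\in K(b).
\end{equation}

\section{Two constructions of copulas}\label{S:constr}

Both constructions rest on the same countable graph, whose vertices are divided into three classes $V_1$, $V_2$ and $V_3$.

To each equation $q$ we attach vertices $X_q,X_q'\in V_1$ and $Y_q^+,Y_q^-\in V_2$. If the variable $v$ occurs in the equations $q_1,\dots,q_k$, with signs $\sigma_1,\dots,\sigma_k$, we attach to it vertices $Y_{v,1},\dots,Y_{v,k}\in V_2$ and $Z_v^+,Z_v^-\in V_3$. A vertex has the level of the equation or variable to which it is attached. For $\epsilon=\pm$, let $\Gamma_v^\epsilon$ be the cycle
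\[
X_{q_1},\ Y_{q_1}^{\epsilon\sigma_1},\ X'_{q_1},\ Y_{v,1},\ X_{q_2},\ Y_{q_2}^{\epsilon\sigma_2},\ X'_{q_2},\ Y_{v,2},\ \dots,\ X'_{q_k},\ Y_{v,k},\ X_{q_1}.
\]
The edges of the graph are the edges of these cycles, together with the edges joining $Z_v^\epsilon$ to every vertex of $\Gamma_v^\epsilon$.

Each vertex of $V_2$ has exactly two neighbours in $V_1$, so the cycles have no chords. Hence every triangle $T$ consists of some $Z_v^\epsilon$ and an edge of $\Gamma_v^\epsilon$. Give the edges of the cycle the signs $+,-,+,-,\dots$ in the order displayed, and let $\sg(T)$ be $\epsilon$ times the sign of the edge.

We say that $T$ \textit{belongs to} the occurrence $(q,v)$ if it contains $X_q$ or $X_q'$, and $Z_v^+$ or $Z_v^-$. It is of the \textit{first kind} if its remaining vertex is $Y_q^+$ or $Y_q^-$, and of the \textit{second kind} otherwise. Eight triangles belong to each occurrence. Writing $X$ and $Z$ for vertices of $V_1$ and $V_3$, we read off the following facts.
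\begin{itemize}
\item[(G1)] An edge $XZ$ lies in exactly two triangles. They belong to the same occurrence and are of different kinds.
\item[(G2)] An edge $Y_q^\pm Z$ or $XY_{v,i}$ lies in exactly two triangles. They belong to the same occurrence and are of the same kind.
\item[(G3)] An edge $Y_{v,i}Z$ lies in exactly two triangles. They are of the second kind and belong to $(q_i,v)$ and $(q_{i+1},v)$, with indices modulo $k$.
\item[(G4)] An edge $XY_q^\pm$ lies in one triangle for each variable $v$ of $q$. This triangle is of the first kind and belongs to $(q,v)$. Its sign is $\sigma_{qv}$ times a sign that depends only on the edge.
\end{itemize}
In (G1)--(G3) the two triangles have opposite signs, and these pairs connect all the triangles containing $Z_v^+$ or $Z_v^-$.

Given an admissible $b$, we assign to a triangle $T$ belonging to $(q,v)$ the weight
\[
m_T=\beta_v^-\ \text{ if }\sg(T)=+,\qquad m_T=\beta_v^+\ \text{ if }\sg(T)=-.
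\]
Notice that $\sum_Tm_T<\infty$.

\begin{lem}\label{L:graph}
Let $\Psi_1,\Psi_2,\dots$ be measurable maps of a space $\Omega$ into itself. Put $\Psi_T=\Psi_n$ if $T$ belongs to a marked occurrence of level $n$, and $\Psi_T=\mathrm{id}$ otherwise. For finite signed measures $\nu_T$ on $\Omega$, the following are equivalent:
\begin{itemize}
\item[(a)] $\nu_T+\nu_{T'}=0$ for each pair in \textnormal{(G1)--(G3)}, and $\sum_{T\ni e}(\Psi_T)_\#\nu_T=0$ for each edge $e$ in \textnormal{(G4)};
\item[(b)] $\nu_T=\sg(T)\nu_v$ whenever $T$ belongs to $(q,v)$, where
\[
\nu_{j,n,c}=2^{-n}\tau_j,\qquad \nu_n=2^{-n}\ell_n(\tau),
\]
and each $\tau_j$ is a signed measure invariant under $\Psi_n$ for all $n\ge j$.
\end{itemize}
In this case, for a measure $\omega$ on $\Omega$, we have $m_T\omega+\nu_T\ge0$ for all $T$ if, and only if, $-\beta_v^-\omega\le\nu_v\le\beta_v^+\omega$ for all $v$.
\end{lem}
\begin{proof}
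The conditions coming from (G1)--(G3) say that $\sg(T)\nu_T$ depends only on $v$; call it $\nu_v$. The conditions coming from (G4) then say that the $\nu_v$ satisfy (E1)--(E3) and that $\nu_{j,n,0}=(\Psi_n)_\#\nu_{j,n,1}$. Now apply \eqref{E:sol}. The last assertion holds because each variable has triangles of both signs.
\end{proof}

In the first construction, each vertex is replaced by a circle.

\begin{prop}\label{P:sing}
For every admissible $b$ there are $E_{12},E_{13},E_{23}\in\C_2$, each concentrated on countably many line segments of finite positive slope, such that $\F(E_{12},E_{13},E_{23})\cong K(b)$.
\end{prop}
\begin{proof}
We work on the product of the three spaces $V_r\times\T$. Fix an irrational $\vartheta$. Put $\vartheta_{qv}=\vartheta$ if $(q,v)$ is marked, and $\vartheta_{qv}=0$ otherwise. Over a triangle $T$ belonging to $(q,v)$, consider the curve parametrized by $\xi\in\T$ on which the vertices attached to $v$ have coordinate $\xi$ and those attached to $q$ have coordinate $\xi+\vartheta_{qv}$. Let $\mu^0$ put the measure $m_T\lambda$ on this curve, for every $T$.

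The projection of such a curve over an edge of $T$ depends only on the edge. Over $T$, a point whose three projections lie on the projected curves lies on the curve itself. Hence every element of $\M(\mu^0)$ is concentrated on the union of the curves.

Let $\mu$ be a finite measure concentrated on this union, and let $\nu_T$ be the part of $\mu-\mu^0$ over $T$, written in the parameter $\xi$. Then $\mu$ has the same bivariate marginals as $\mu^0$ exactly when condition (a) of Lemma \ref{L:graph} holds, with every $\Psi_n$ equal to the rotation by $\vartheta$. The signed measures invariant under this rotation are the multiples of $\lambda$, so $\tau_j=t_j\lambda$. By Lemma \ref{L:graph} and \eqref{E:bounds}, $\mu$ is non-negative exactly when $t\in K(b)$. This gives an affine bijection from $K(b)$ onto $\M(\mu^0)$, which is continuous in total variation by dominated convergence.

Each univariate marginal of $\mu^0$ is a positive multiple of $\lambda$ on every circle. Normalize $\mu^0$, cut the circles open, and lay them out in $[0,1]$ as disjoint intervals whose lengths are their masses. The bivariate marginals become the required copulas.
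\end{proof}

In the second construction the curves become surfaces, and the rotation is replaced by area-preserving maps of the plane. Write $p=(x,z)\in\R^2$. Let $F$ be a $C^\infty$ function that vanishes for $|p|\ge3$ and whose first and second partial derivatives are at most $1/2$ in absolute value. The maps
\[
A(x,z)=(x+F_z(x,z),\,z),\qquad B(x,z)=(x,\,z+F_x(x,z))
\]
are diffeomorphisms of $\R^2$ with the same Jacobian $1+F_{xz}$. Hence $\Psi=B\circ A^{-1}$ preserves area. This is the classical description of such a map by a generating function (see chapter 9 of (McDuff and Salamon, 2017)). We associate with $F$ the two surfaces
\[
\Sigma^{1}=\{x+y+z+F_x(x,z)=0\},\qquad \Sigma^{2}=\{x+y+z+F_z(x,z)=0\}.
\]

\begin{lem}\label{L:surf}
Each of $\Sigma^1$ and $\Sigma^2$ projects diffeomorphically onto each coordinate plane, and
\begin{equation}\label{E:coord}
(x,-x-y)=B(x,z)\ \text{ on }\Sigma^1,\qquad(-y-z,z)=A(x,z)\ \text{ on }\Sigma^2.
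\end{equation}
Moreover, let $Q(x,y,z)=\frac12(x+y+z)^2+F(x,z)$, and put
\[
g(y,z)=\min_{x\in\R}Q(x,y,z),\qquad h(x,y)=\min_{z\in\R}Q(x,y,z).
\]
Then $g$ and $h$ are continuous and bounded by $\sup|F|$. The functions $Q-g$ and $Q-h$ are non-negative and vanish exactly on $\Sigma^1$ and $\Sigma^2$, respectively.
\end{lem}
\begin{proof}
On both surfaces $y$ is a smooth function of $(x,z)$ whose two partial derivatives lie in $[-3/2,-1/2]$. This gives the first assertion, and \eqref{E:coord} is immediate. Since $Q_{xx}\ge1/2$, the function $Q$ has a unique minimum in $x$, characterized by $Q_x=0$. This is the equation of $\Sigma^1$. The value of the minimum is at least $-\sup|F|$, and the choice $x=-y-z$ shows that it is at most $\sup|F|$. The same argument applies to $z$.
\end{proof}

Let $\Delta$ be the open unit disc. Put
\[
\chi(p)=(1-|p|^2)^2\exp\Bigl(-\frac1{9-|p|^2}\Bigr)\ \text{ for }|p|<3,\qquad\chi(p)=0\ \text{ otherwise},
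\]
and $G_0=\chi$, $G_1=x\chi$, $G_2=z\chi$. Let $F_n=\varepsilon_0G_{n\bmod3}/n$, where $\varepsilon_0>0$ is so small that all the $F_n$ satisfy the above bounds. Let $\Psi_n$ be the map generated by $F_n$.

\begin{lem}\label{L:erg}
The measure $1_\Delta\,\d p$ is invariant under every $\Psi_n$. Conversely, let $s$ be a bounded Borel function vanishing for $|p|\ge2$. If $s\,\d p$ is invariant under $\Psi_n$ for all large $n$, then $s$ is almost everywhere a constant multiple of $1_\Delta$.
\end{lem}
\begin{proof}
The gradient of $F_n$ vanishes on the unit circle. Hence $\Psi_n$ fixes this circle pointwise and maps $\Delta$ onto itself. Since it preserves area, the first assertion follows.

Write $\{G,\varphi\}=G_x\varphi_z-G_z\varphi_x$. If $F=\varepsilon G$, then, uniformly in $p$,
\[
\Psi(p)=p+\varepsilon\,(-G_z(p),G_x(p))+O(\varepsilon^2).
\]
For $\varphi\in C_c^\infty(\R^2)$, multiply the identity $\int(\varphi\circ\Psi_n-\varphi)s\,\d p=0$ by $n$, and let $n\to\infty$ in each residue class modulo $3$. We get $\int\{G_i,\varphi\}\,s\,\d p=0$ for $i=0,1,2$. Now
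\[
\{x\chi,\varphi\}-\{\chi,x\varphi\}=(\chi\varphi)_z,\qquad
\{z\chi,\varphi\}-\{\chi,z\varphi\}=-(\chi\varphi)_x .
\]
Every test function supported in the open set $\{\chi>0\}$ has the form $\chi\varphi$. Thus the distributional gradient of $s$ vanishes on this set. Therefore $s$ is constant on $\Delta$ and constant on the annulus $1<|p|<3$. The second constant is $0$.
\end{proof}

\begin{prop}\label{P:smooth}
Let $I_1,I_2,I_3$ be non-degenerate compact intervals. For every admissible $b$ there is a finite measure $\mu^b$ on $I_1\times I_2\times I_3$ with the following properties.
\begin{itemize}
\item[(a)] The bivariate marginals of $\mu^b$ have densities in $C_c^\infty(\R^2)$.
\item[(b)] $\M(\mu^b)=\{\mu^b+\nu(t)\mid t\in K(b)\}$, where $t\mapsto\nu(t)$ is linear, injective and independent of $b$, and is continuous on $[-1,1]^{\N}$ for the total variation norm.
\item[(c)] If the admissible sequences $b^N$ agree with $b$ in the first $N$ terms, then $\mu^{b^N}\to\mu^b$ in total variation, and the densities in \textnormal{(a)} converge uniformly with all their derivatives.
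\end{itemize}
\end{prop}
\begin{proof}
\textit{The measure.} There are $O(n^2)$ vertices of level $n$. For a small $c>0$ we can therefore assign to the vertices $w\in V_r$ pairwise disjoint closed intervals $J_w\subset I_r$, of length $cn^{-4}$ when $w$ has level $n$. Give each $J_w$ an affine \textit{local coordinate} with range $[-7,7]$, denoted by $x$, $y$ or $z$ according as $r=1$, $2$ or $3$. Each edge now determines a rectangle and each triangle a box.

Put $F_{qv}=F_n$ if $(q,v)$ is a marked occurrence of level $n$, and $F_{qv}=0$ otherwise. Let $Q_{qv}$, $g_{qv}$ and $h_{qv}$ be the associated functions. For a triangle $T$ belonging to $(q,v)$, let $A_T$, $B_T$ and $\Psi_T$ be the associated maps. Let $\Sigma_T$ be the associated surface $\Sigma^1$ if $T$ is of the first kind, and $\Sigma^2$ if it is of the second kind. We parametrize $\Sigma_T$ by
\[
p=A_T(x,z)\in\R^2 .
\]
Fix $\rho\in C^\infty(\R^2)$ such that $0\le\rho\le1$, $\rho=1$ on $\Delta$, and $\rho=0$ for $|p|\ge2$. Let $\mu^b$ put the measure $m_T\rho(p)\,\d p$ on $\Sigma_T$, in the local coordinates of the box of $T$, for every $T$. On the support of this measure we have $|x|,|z|\le3$ and $|y|\le 13/2$, so the support lies in the interior of the box.

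\textit{Smoothness.} Let $T$ belong to $(q,v)$, with $v$ of level $n$. In local coordinates, each bivariate marginal of the part of $\mu^b$ over $T$ has a density $m_Tf$, with $f\in C_c^\infty((-7,7)^2)$. For each $k$, the $C^k$ norm of $f$ is bounded independently of $T$. Indeed, the $F_n$ are bounded in every $C^k$ norm, and all the changes of variables involved have Jacobians of absolute value in $[1/2,3/2]$.

The vertices of $T$ have level at most $n$, and $m_T\le n^22^{-n}$. In the original coordinates the density therefore has $C^k$ norm $O(n^{4k+10}2^{-n})$. There are $O(n^2)$ such triangles, so the sum over all triangles converges in every $C^k$ norm, uniformly in $b$. This proves (a). Since $b_n$ affects only the triangles of the variable $s_n$, it also proves (c).

\textit{Concentration on the surfaces.} Let $\mu\in\M(\mu^b)$. Its bivariate marginals are concentrated on the rectangles of the edges, so $\mu$ is concentrated on the boxes of the triangles. On the box of a triangle belonging to $(q,v)$, define $\phi=Q_{qv}-g_{qv}$ if the triangle is of the first kind, and $\phi=Q_{qv}-h_{qv}$ otherwise.

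On the union of the boxes, $\phi$ is a sum of three bounded Borel functions, each depending on only two coordinates. This is clear for the term $\frac12(x+y+z)^2$. The other terms are obtained by placing
\begin{itemize}
\item[--] $F_{qv}$ on the rectangles of the edges joining $X_q$ or $X_q'$ to $Z_v^\pm$,
\item[--] $-g_{qv}$ on those of the edges joining some $Y_q^\pm$ to some $Z_v^\pm$,
\item[--] $-h_{qv}$ on those of the edges joining $X_q$ or $X_q'$ to some $Y_{v,i}$,
\end{itemize}
and $0$ elsewhere. Consequently $\int\phi\,\d\mu=\int\phi\,\d\mu^b=0$. By Lemma \ref{L:surf}, $\mu$ is concentrated on the surfaces $\Sigma_T$.

\textit{The marginal equations.} Let $\mu$ be any finite measure concentrated on these surfaces. Let $\nu_T$ be the part of $\mu-\mu^b$ over $T$, written in the parameter $p$. We express, edge by edge, that $\mu-\mu^b$ has zero bivariate marginals.

For an edge in (G1), both triangles have the same map $A_T$, so $p$ is the same bijective function of $(x,z)$ on both surfaces. For an edge in (G2), the two surfaces and their parametrizations coincide. For an edge in (G3), we have $p=(-y-z,z)$ on both surfaces, by \eqref{E:coord}. In all three cases the condition is $\nu_T+\nu_{T'}=0$. For an edge $e$ in (G4), \eqref{E:coord} gives $(x,-x-y)=\Psi_T(p)$ on each surface over $e$, so the condition is $\sum_{T\ni e}(\Psi_T)_\#\nu_T=0$.

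Thus Lemma \ref{L:graph} applies, with $\omega=\rho\,\d p$. If $\mu\in\M(\mu^b)$, then $|\tau_j|\le\rho\,\d p$, and Lemma \ref{L:erg} yields $\tau_j=t_j1_\Delta\,\d p$ for some real $t_j$. Since $\rho=1$ on $\Delta$, \eqref{E:bounds} shows that $t\in K(b)$.

Conversely, for $t\in[-1,1]^{\N}$, let $\nu(t)$ put the signed measure $\sg(T)s_v1_\Delta\,\d p$ on $\Sigma_T$, with $s_v$ given by \eqref{E:sol}. By Lemmas \ref{L:graph} and \ref{L:erg}, $\nu(t)$ has zero bivariate marginals, and $\mu^b+\nu(t)\ge0$ when $t\in K(b)$. The map $t\mapsto\nu(t)$ is linear and injective, and it is continuous by dominated convergence. This proves (b).
\end{proof}

\section{Compatibility near independence}\label{S:Comp}

For $\delta\in[0,1]$, let
\[
\C_2^\delta=\{\delta\Pi_2+(1-\delta)D\mid D\in\C_2\}.
\]
A copula lies in $\C_2^\delta$ exactly when the density of its absolutely continuous part is at least $\delta$. These classes decrease as $\delta$ increases, and the behaviour of their Fr\'echet classes changes at a single value of $\delta$.

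\begin{thm}\label{T:threshold}
\begin{itemize}
\item[(a)] If $\delta>2/3$, any three copulas in $\C_2^\delta$ are compatible, and their Fr\'echet class is infinite-dimensional.
\item[(b)] If $\delta=2/3$, any three copulas in $\C_2^\delta$ are compatible, and their Fr\'echet class can be a single point.
\item[(c)] If $\delta<2/3$, then for every compact convex set $K$, empty or not, there are $C_{12},C_{13},C_{23}\in\C_2^\delta$ such that $\F(C_{12},C_{13},C_{23})\cong K$.
\end{itemize}
\end{thm}
\begin{proof}
Let $C_{ij}=\delta\Pi_2+(1-\delta)D_{ij}$ with $\delta\ge2/3$. Then
\begin{equation}\label{E:linear}
(1-\delta)\bigl(u_3D_{12}(u_1,u_2)+u_2D_{13}(u_1,u_3)+u_1D_{23}(u_2,u_3)\bigr)+(3\delta-2)u_1u_2u_3
\end{equation}
is a mixture of copulas and has the required marginals. If $\delta>2/3$, we may add to it the signed measure with density $(3\delta-2)\varphi_1(u_1)\varphi_2(u_2)\varphi_3(u_3)$, for any functions $\varphi_i$ with mean zero and $|\varphi_i|\le1$. This proves (a) and the first half of (b).

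For the remaining assertions, identify $[0,1)$ with $\T$. Let $S$ be a Borel bijection of $\T$ that preserves $\lambda$ and for which $S\times S$ is ergodic, for instance a copy of a Bernoulli shift. Its fixed points form a null set. Let $D_{12}$, $D_{23}$ and $D_{13}$ now be the copulas concentrated on
\[
\mathcal D_{12}=\{u_2=u_1\},\qquad\mathcal D_{23}=\{u_3=u_2\},\qquad\mathcal D_{13}=\{u_3=Su_1\}.
\]
Let $\mu_S$ be the corresponding copula \eqref{E:linear} with $\delta=2/3$. It has density $1/3$ on each of the three sheets
\begin{equation}\label{E:sheets}
\{(x,x,z)\},\qquad\{(x,y,y)\},\qquad\{(x,y,Sx)\}.
\end{equation}

Choose copulas $E_{ij}$ with $\F(E_{12},E_{13},E_{23})\cong K$. If $K$ is non-empty, use Lemma \ref{L:Kb} and Proposition \ref{P:sing}; otherwise take the incompatible triple $(W_2,W_2,W_2)$. Each $E_{ij}$ is concentrated on a countable union $\mathcal E_{ij}$ of graphs of injective Borel maps.

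\textit{General position.} Let $\mathcal E^*_{ij}$ consist of $\mathcal E_{ij}$ and of the pairs $(u_i,u_j)$ that extend to a triple whose other two pairs lie in their sets $\mathcal E$. Define $\mathcal D_{ij}^*$ in the same way. These sets are again countable unions of graphs of injective Borel maps.

Rotate the three coordinates of the triple $(E_{ij})$ by angles $\theta_1,\theta_2,\theta_3$. This replaces its Fr\'echet class by an affinely homeomorphic one. For fixed $u_i$, only countably many pairs $(u_i,u_j)$ lie in $\mathcal E^*_{ij}$, and each of them is carried into $\mathcal D^*_{ij}$ only by a null set of angles. By Fubini's theorem we can choose the angles so that, after the rotation, each $\mathcal E^*_{ij}\cap\mathcal D_{ij}^*$ projects onto a null set of values of $u_i$. A triple with all its pairs in the sets $\mathcal D$ has $Su_1=u_1$. Hence, under every $3$--copula, the following holds almost surely:
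\begin{itemize}
\item[$(*)$] no pair $(u_i,u_j)$ lies in $\mathcal D_{ij}\cap\mathcal E_{ij}$; and if each pair lies in $\mathcal D_{ij}\cup\mathcal E_{ij}$, then each pair lies in $\mathcal E_{ij}$.
\end{itemize}

\textit{Splitting.} For $0\le\varepsilon<1$ put
\[
C_{ij}=(1-\varepsilon)\bigl(\tfrac23\Pi_2+\tfrac13D_{ij}\bigr)+\varepsilon E_{ij},
\]
and let $\mu\in\F(C_{12},C_{13},C_{23})$. Call a pair $(u_i,u_j)$ \textit{singular} if it lies in $\mathcal D_{ij}\cup\mathcal E_{ij}$, and let $N$ be the number of singular pairs of a triple.

If two pairs are singular, the third lies in a fixed countable union of graphs, which has zero area. Off the singular pairs, $C_{ij}$ is absolutely continuous. Hence $\mu(N=2)=0$. Each pair is singular with probability $(1-\varepsilon)/3+\varepsilon$, so
\[
1+2\varepsilon=\int N\,\d\mu=1-\mu(N=0)+2\mu(N=3).
\]
By $(*)$, the restriction of $C_{ij}$ to $\mathcal E_{ij}$ is $\varepsilon E_{ij}$, and $\mu(N=3)\le\varepsilon$. It follows that $\mu(N=0)=0$ and $\mu(N=3)=\varepsilon$.

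The restriction of $\mu$ to $\{N=3\}$ has mass $\varepsilon$ and marginals dominated by $\varepsilon E_{ij}$. Its marginals are therefore equal to $\varepsilon E_{ij}$. Write the restriction of $\mu$ to $\{N=1\}$ as $(1-\varepsilon)\mu'$. Then $\mu'$ has the marginals $\frac23\Pi_2+\frac13D_{ij}$, and $\mu'$--almost every triple has exactly one pair in a set $\mathcal D_{ij}$.

\textit{Rigidity of $\mu'$.} The measure $\mu'$ is concentrated on the sheets \eqref{E:sheets}. Its part on each sheet projects injectively into the absolutely continuous part of two marginals. Hence these parts have bounded densities $w_1(x,z)$, $w_2(x,y)$ and $w_3(x,y)$. The absolutely continuous parts of the marginals give, almost everywhere,
\[
w_2+w_3=\tfrac23,\qquad w_1+w_2=\tfrac23,\qquad w_1(y,Sx)+w_3(x,y)=\tfrac23 .
\]
Thus $w_1=w_3$, and $f=w_1-1/3$ satisfies $f(y,Sx)=-f(x,y)$. Applying this identity twice, we get $f(Sx,Sy)=f(x,y)$. By ergodicity $f$ is constant, and the identity forces $f=0$. So $\mu'=\mu_S$.

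For $\varepsilon=0$ we have shown that the Fr\'echet class is $\{\mu_S\}$, which completes (b). For $\varepsilon>0$ we have shown that
\[
\F(C_{12},C_{13},C_{23})=(1-\varepsilon)\mu_S+\varepsilon\,\F(E_{12},E_{13},E_{23})\cong K,
\]
the inclusion from right to left being obvious. Choosing $\varepsilon>0$ with $\frac23(1-\varepsilon)\ge\delta$ proves (c).
\end{proof}

\begin{rem}
The compatibility statements in \textnormal{(a)} and \textnormal{(b)} are not new. For the formula \eqref{E:linear}, see (Dolati and \'Ubeda-Flores, 2005); for sufficient conditions in terms of density bounds, see section 3 of (Gladkov et al., 2022).
\end{rem}

\section{Fr\'echet class of three smooth copulas}\label{S:fre}

We come to the main result. The univariate marginals of the measure in Proposition \ref{P:smooth} have densities with zeros, so making them uniform could destroy smoothness. We first add a component that has uniform univariate marginals and contributes no freedom.

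\begin{thm}\label{T:smooth}
For every non-empty compact convex set $K$ there are $C_{12},C_{13},C_{23}\in\C_2$, with densities of class $C^\infty$ on $[0,1]^2$, such that
\[
\F(C_{12},C_{13},C_{23})\cong K .
\]
\end{thm}
\begin{proof}
By Lemma \ref{L:Kb} we may assume that $K=K(b)$. Let $I_1,I_2,I_3$ be the intervals of radius $1/100$ centred at $1/6$, $1/2$ and $5/6$, and let $\mu^b$ be given by Proposition \ref{P:smooth}.

Fix $0<\eta\le1/100$ and $\kappa>0$. Let $U$ be uniform on $\T$, and let $R$ be independent of $U$, with a $C^\infty$ density supported in $[-\eta,\eta]$. Let $\mu_*$ be the law of $(U,U+R,U+2R)$ modulo $1$. Its univariate marginals are uniform, and its bivariate marginals have $C^\infty$ densities on $[0,1]^2$.

First, $\M(\mu_*)=\{\mu_*\}$. Indeed, under any element of this class, $u_2-u_1$ and $u_3-u_2$ have representatives $\alpha,\beta\in[-\eta,\eta]$ modulo $1$, each distributed as $R$. The sum $\alpha+\beta$ represents $u_3-u_1$, and so is distributed as $2R$. Therefore
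\[
\mathbb E(\alpha-\beta)^2=2\,\mathbb E\alpha^2+2\,\mathbb E\beta^2-\mathbb E(\alpha+\beta)^2=0 .
\]
Thus $u_3=2u_2-u_1$ modulo $1$, and the measure is determined by its first bivariate marginal.

Next, let $\mu\in\M(\mu_*+\kappa\mu^b)$. Almost surely, each pair $(u_i,u_j)$ is of exactly one of two types: either its two entries are at distance at most $2\eta$ in $\T$, or it lies in $I_i\times I_j$. If two pairs are of the first type, the third has entries at distance at most $4\eta$ and cannot be of the second type. If two pairs are of the second type, so is the third. Hence all three pairs have the same type. So $\mu$ is the sum of an element of $\M(\mu_*)$ and an element of $\M(\kappa\mu^b)$, and we obtain
\begin{equation}\label{E:class}
\M(\mu_*+\kappa\mu^b)=\{\mu_*+\kappa\mu^b+\kappa\nu(t)\mid t\in K(b)\}.
\end{equation}

Finally, normalize these measures to have mass $1$. Their common univariate marginals have strictly positive $C^\infty$ densities on $[0,1]$. The corresponding distribution functions $H_1,H_2,H_3$ are therefore $C^\infty$ diffeomorphisms of $[0,1]$. The map $H_1\times H_2\times H_3$ turns the bivariate marginals into copulas with $C^\infty$ densities on $[0,1]^2$, and it carries the normalized class \eqref{E:class} onto their Fr\'echet class. By Proposition \ref{P:smooth}(b), this class is a continuous, affine and injective image of $K(b)$.
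\end{proof}

\begin{exmp}
There are three copulas with $C^\infty$ densities whose Fr\'echet class is a segment, so that they are the marginals of the mixtures of two fixed $3$--copulas and of nothing else. Other such triples have as their class a disc, the set of all $n\times n$ correlation matrices, the whole of $\C_n$ for any $n$, or the simplex of Poulsen (1961), whose extreme points are dense. Moreover, every non-empty Fr\'echet class of $n$--copulas, for any $n$ and any system of prescribed marginals, is affinely homeomorphic to the class of three smooth bivariate copulas.
\end{exmp}

The \textit{best-possible bounds} for a non-empty Fr\'echet class at a point $\mathbf u$ are the minimum and the maximum of $\widetilde C(\mathbf u)$ over the class.

\begin{cor}\label{C:bounds}
There are compatible triples $(C_{ij}^N)$ and $(C_{ij})$ with $C^\infty$ densities, and a point $\mathbf u\in[0,1]^3$, such that:
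\begin{itemize}
\item[(a)] the densities of $C^N_{ij}$ converge to those of $C_{ij}$, uniformly with all their derivatives;
\item[(b)] the class of $(C^N_{ij})$ has a single element $\widetilde C^N$, while the class $\F$ of $(C_{ij})$ is infinite-dimensional;
\item[(c)] $\displaystyle\min_{\widetilde C\in\F}\widetilde C(\mathbf u)<\lim_{N\to\infty}\widetilde C^N(\mathbf u)<\max_{\widetilde C\in\F}\widetilde C(\mathbf u)$.
\end{itemize}
Hence a lower or upper bound that is valid for all compatible triples, and is continuous under the convergence in \textnormal{(a)}, fails to be best-possible for some triple with $C^\infty$ densities.
\end{cor}
\begin{proof}
Let $b_n=n^2$ for all $n$, so that $K(b)=[-1,1]^{\N}$. Let $b^N_n=n^2$ for $n\le N$ and $b_n^N=0$ for $n>N$. Each of the forms $\pm t_j$ occurs infinitely often among the $\ell_n$, so $K(b^N)=\{0\}$. Apply the proof of Theorem \ref{T:smooth} to these sequences, with the same $\mu_*$ and $\kappa$. This gives (b).

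By Proposition \ref{P:smooth}(c), the bivariate densities converge with all their derivatives. So do the diffeomorphisms $H_r$ and their inverses, and (a) follows. Moreover, $\widetilde C^N$ converges to the element of $\F$ with $t=0$. The class $\F$ is symmetric about this element and contains other elements. So (c) holds at any point $\mathbf u$ where two elements of $\F$ differ.

For a valid and continuous upper bound, the values at $\mathbf u$ for the triples $(C^N_{ij})$ converge to a limit that is at least $\max_{\F}\widetilde C(\mathbf u)$. They therefore exceed $\widetilde C^N(\mathbf u)$ for large $N$. Lower bounds are treated in the same way.
\end{proof}

The corollary applies to the bounds in Theorem 3.11 of (Joe, 1997) and to the bounds $C_L$ and $C_U$ of (Durante et al., 2007). Both are obtained from the marginals and their first derivatives by sums, minima, maxima and integration.

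Our last result concerns any number of variables. Let $G$ be a connected graph on $\{1,\dots,n\}$, $n\ge2$. Given a $2$--copula for each edge of $G$, consider the class of all $n$--copulas having these bivariate marginals.

\begin{cor}\label{C:graph}
If $G$ is a tree, every such class is a single point or is infinite-dimensional. If $G$ is not a tree, every non-empty compact convex set is affinely homeomorphic to such a class.
\end{cor}
\begin{proof}
For a tree we use induction on $n$, the case $n=2$ being trivial. Let the vertex $n$ be a leaf, adjacent to $k$. Gluing by conditional independence given $u_k$ shows that the class projects onto the class of the tree without this leaf. If the latter is infinite-dimensional, we are done.

Otherwise the smaller class is a point. Suppose that the larger one contains $\mu\ne\mu'$. For every Borel set $J\subseteq[0,1]$, it also contains $\mu+1_J(u_k)(\mu'-\mu)$. The $k$--th marginal of $|\mu'-\mu|$ is non-zero and dominated by $2\lambda$. So there are infinitely many disjoint sets $J$ giving non-zero perturbations, and these are linearly independent.

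If $G$ contains a cycle, cut the cycle into three non-empty paths. Extend them to a partition of the vertices into three connected sets $P_1,P_2,P_3$; any two of these are joined by an edge. Prescribe $M_2$ on the edges inside each $P_i$. On the edges between $P_i$ and $P_j$, prescribe the copula $C_{ij}$ of Theorem \ref{T:smooth}. The coordinates within each $P_i$ then coincide almost surely, so the class is affinely homeomorphic to $\F(C_{12},C_{13},C_{23})$.
\end{proof}

\begin{rem}
The densities in Theorem \ref{T:smooth} vanish on open sets, and the copulas in Theorem \ref{T:threshold}\textnormal{(c)} have singular components. We do not know which compact convex sets occur when the three copulas have continuous and strictly positive densities, nor which occur in $\C_2^\delta$ at the critical value $\delta=2/3$.
\end{rem}

\end{document}
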